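\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Exc}{Exc}

\title{Semidefinite Formulations of Distribution-Space Training:\\ Sharp Limits for Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
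Training a network over distributions on its parameters is a convex but infinite-dimensional problem. We study how much is lost when it is replaced by a semidefinite program whose feasible set may depend on the inputs but not on the labels. Mixtures of fixed basis distributions and sum-of-squares relaxations are special cases. Fix a fully connected architecture with Lipschitz activations and norm-bounded weights, and take $m=d^{\alpha+o(1)}$ Gaussian inputs in dimension $d\to\infty$, where $\alpha>1$ and $2\alpha$ is not an integer. The distribution-space model then has vanishing Rademacher complexity. We prove that the least Rademacher complexity of a relaxation of size $r$ converges to the largest $L^1$ distance from a network to the polynomials of degree at most $\lfloor2\alpha\rfloor$. This holds for every $r$ between $m^2$ and $\exp(d^\delta)$, with $\delta=\delta(\alpha)>0$, and the limit is positive unless all the networks are affine. For networks with values in $[-1,1]$, the same number is the limiting minimax excess hinge risk of such programs, when predictions have average magnitude at most $\log d$ and any solution within $1/\log d$ of optimal may be returned. Enlarging the architecture does not remove either lower bound.
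\end{abstract}

\section{Introduction}

Fitting a parameterized family $\Ucal_W=\{u_w:w\in W\}$ under a convex loss $J$ is usually a non-convex problem. Cai, Li and Shen \cite{CLS} proposed to solve instead
\begin{align}\label{eq:dist}
    \inf_{\mu}\ J\Big[\int_W u_w\,d\mu(w)\Big]=\inf_{u\in\overline{\conv}(\Ucal_W)}J[u],
\end{align}
where $\mu$ ranges over probability measures on $W$. They obtain a finite convex program by restricting $\mu$ to mixtures of $n$ basis distributions, and show that its value converges as $n\to\infty$. Their motivating question was whether training can be made convex and tractable at once. They left open how the difficulty of \eqref{eq:dist} depends on the architecture, and suggested that over-parameterization might reduce it.

Mixtures are only one way to make \eqref{eq:dist} finite. With auxiliary variables and matrix inequalities, a small program can describe a convex set with a continuum of extreme points. The set may also be adapted to the inputs, and it need not lie inside the convex hull. We therefore ask how well the \emph{best} program of a given size can do.

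We answer this for fixed fully connected architectures with Lipschitz activations and bounded weights, on $m=d^{\alpha+o(1)}$ Gaussian inputs, with $\alpha>1$ and $2\alpha\notin\mathbb N$. The architecture enters through the single sequence
\begin{align}\label{eq:Ek}
    \Ecal_k=\sup_{w\in W}\ \min_{\deg p\le k}\ \E\,|u_w(x)-p(x)|,\qquad x\sim\mathcal N(0,I_d).
\end{align}
Among all label-independent semidefinite relaxations of size at most $\exp(d^\delta)$, the least Rademacher complexity tends to $\Ecal_{\lfloor2\alpha\rfloor}$ (Thm.~\ref{th:rad}). Under the boundedness and tolerance conventions of Sec.~\ref{sec:limits}, so does the least worst-case excess hinge risk (Thm.~\ref{th:risk}). For \eqref{eq:dist} itself both quantities vanish. The limits are attained by programs of size at most $m^2$ that replace the networks by polynomials.

The lower bounds are unconditional. They rest on a comparison theorem (Thm.~\ref{th:compare}): for a suitable teacher with hidden directions, every program of moderate size has nearly the same expected optimal value on the teacher's labels as on pure noise.

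\section{Related work}

Convex neural networks go back to Bengio et al.\ \cite{Bengio}. Bach \cite{Bach} observed that a relaxation suffices for learning if its Rademacher complexity decays like that of the original class. He examined several semidefinite relaxations and left open whether a tractable relaxation with this property exists. Thm.~\ref{th:rad} shows that no semidefinite one does. For two-layer ReLU networks, Pilanci and Ergen \cite{PE} gave an exact convex program whose size is exponential in the rank of the data.

The ingredients of \eqref{eq:Ek} are familiar from other models of computation. Polynomial $L^1$ regression is due to Kalai et al.\ \cite{KKMS}. Diakonikolas et al.\ \cite{DKPZ} proved that it is essentially optimal among statistical query algorithms, and we use the same duality to choose the teacher. The sample threshold $d^{k/2}$ for a signal of degree $k$ is known for statistical queries and low-degree tests \cite{Damian}, and our second-moment calculation is the standard one from that literature. These bounds do not constrain a convex program built from the sample. Sum-of-squares lower bounds of slowly growing degree are known for the closely related problem of non-Gaussian component analysis \cite{DKPP}. Rotation-invariant kernel methods learn polynomials of degree $\lfloor\alpha\rfloor$ \cite{GMMM}, which may be compared with the degree $\lfloor2\alpha\rfloor$ found here. Our upper bound adapts the spectral refutation argument used by Barak and Moitra \cite{BM} for tensor completion.

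Super-polynomial lower bounds for general semidefinite formulations of explicit polytopes were first proved by Lee, Raghavendra and Steurer \cite{LRS}, who approximate a matrix factorization by low-degree squares. Hopkins et al.\ \cite{HKP} connected sum-of-squares algorithms for planted problems with low-degree matrix polynomials. Exponential bounds have recently appeared for matchings \cite{OpenAI} and, using a noise operator, for constraint satisfaction \cite{KL}. The recent paper \cite{BI} derives linear and semidefinite lower bounds from bounded independence. Our Prop.~\ref{prop:fool} belongs to this line of work, and we do not claim the general principle as new. We prove from scratch the version that an exact limit requires, which is two-sided and has an additive error tending to zero. Our contribution is the resulting characterization for network training.

\section{Limits of finite formulations in distribution space}\label{sec:limits}

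This section states the main results. All proofs are in Appendix~\ref{sec:proof}.

\begin{definition}[Size]
A set $S\subset\R^m$ has \emph{size at most $r$} if $S=\{\pi(z):M(z)\succeq0\}$, where $z$ ranges over a finite-dimensional affine space, $\pi$ is an affine map to $\R^m$, and $M$ is an affine map to the symmetric $r\times r$ matrices.
\end{definition}

The coefficients of $\pi$ and $M$ need not be efficiently computable. Size bounds add under intersections and Minkowski sums, and each linear inequality costs one. The predictions of all mixtures of $n$ fixed basis distributions form a set of size at most $n$. We normalize $\|u\|_1=\frac1m\sum_i|u_i|$ on $\R^m$. A ball of this norm has size at most $2m+1$.

Throughout, the model is
\begin{align}\label{eq:model}
    \Ucal_W=\{x\mapsto g(V^Tx):\ g\in\Gcal,\ V\in\R^{d\times s},\ V^TV=I_s\}.
\end{align}
Here $s$ and the nonempty family $\Gcal$ do not depend on $d$, and the Lipschitz constants and the values $g(0)$ are bounded over $\Gcal$. This covers every fully connected network of fixed widths and depth with Lipschitz activations, if its $s$ first-layer weight vectors range over a fixed centered Euclidean ball and its other parameters over a fixed compact set. Indeed, the first weight matrix factors as an $s\times s$ matrix with the same row norms times $V^T$.

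Conditioning on $V^Tx$ shows that $\Ecal_k=\sup_{g\in\Gcal}\min_{\deg p\le k}\int|g-p|\,d\gamma_s$, where $\gamma_s$ is the standard Gaussian measure on $\R^s$. Thus $\Ecal_k$ does not depend on $d$. A Lipschitz polynomial is affine, so $\Ecal_k>0$ for all $k$ unless every $u_w$ is affine in $x$.

Let $X=(x_1,\dots,x_m)$ consist of independent $\mathcal N(0,I_d)$ inputs, and put
\begin{align*}
    K_X=\overline{\conv}\{(u_w(x_i))_{i\le m}:w\in W\},\qquad
    \Rad(S)=\E_y\sup_{u\in S}\frac1m\sum_{i=1}^my_iu_i,
\end{align*}
with $y$ uniform on $\{\pm1\}^m$. The set $K_X$ is the feasible set of \eqref{eq:dist} on the sample. We let $d\to\infty$ in the regime
\begin{align}\label{eq:regime}
    m=d^{\alpha+o(1)},\quad \alpha>1,\quad 2\alpha\notin\mathbb N,\quad k=\lfloor2\alpha\rfloor,\quad
    0<\delta<\frac25\Big(1-\frac{2\alpha}{k+1}\Big).
\end{align}

\begin{theorem}[Complexity]\label{th:rad}
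Assume \eqref{eq:model}, \eqref{eq:regime} and $m^2\le r\le\exp(d^\delta)$. Then, in probability, $\Rad(K_X)\to0$ and
\begin{align*}
    \inf\{\Rad(S):\ S\supseteq K_X,\ S\text{ has size at most }r\}\ \longrightarrow\ \Ecal_k .
\end{align*}
\end{theorem}

The next statement concerns optimal values. It covers inner approximations, such as mixtures, as well as relaxations.

\begin{corollary}[Accuracy]\label{cor:acc}
Assume \eqref{eq:model} with some $u_w$ not affine. Let $m=d^{\alpha+o(1)}$, $\alpha>1$ and $0<\delta<2/5$. There is $c>0$ such that, with probability tending to one, every nonempty $S$ of size at most $\exp(d^\delta)$ admits a target $z\in\R^m$ with
\begin{align*}
    \Big|\inf_{u\in S}\|u-z\|_1-\inf_{u\in K_X}\|u-z\|_1\Big|\ge c .
\end{align*}
Under \eqref{eq:regime} one may take any $c<\Ecal_k/2$, and any $c<\Ecal_k$ for sets with $S\subseteq K_X$ or $S\supseteq K_X$.
\end{corollary}

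A class with large Rademacher complexity can still generalize, so we also treat prediction directly. Draw $2m$ independent pairs $(x_i,y_i)$ with Gaussian inputs, $y_i\in\{\pm1\}$ and $\E[y_i\mid x_i]=f(x_i)$, where $f:\R^d\to[-1,1]$ is unknown. The training loss, test loss and risk are
\begin{align*}
    J(u)=\frac1m\sum_{i\le m}(1-y_iu_i)_+,\quad
    J'(u)=\frac1m\sum_{i>m}(1-y_iu_i)_+,\quad
    \mathcal R_f(u)=\E(1-y_1u(x_1))_+ .
\end{align*}

\begin{definition}[Formulation]\label{def:form}
A \emph{formulation of size $r$} is a measurable rule assigning to the $2m$ unlabeled inputs $X$ a nonempty set $S(X)\subset\{u\in\R^{2m}:\|u\|_1\le\log d\}$ of size at most $r$. Its excess risk is
\begin{align*}
    \Exc(S,f)=\E\sup\Big\{J'(u):u\in S(X),\ J(u)\le\inf_{S(X)}J+\tfrac1{\log d}\Big\}
    -\inf_{u\in\overline{\conv}(\Ucal_W)}\mathcal R_f(u).
\end{align*}
\end{definition}

Thus a formulation may see the test inputs, need not be related to the networks, and is judged by its worst approximate minimizer.

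\begin{theorem}[Learning]\label{th:risk}
Under the conditions of Thm.~\ref{th:rad}, suppose also that $|g|\le1$ for all $g\in\Gcal$. Then $\sup_f\Exc(K_X,f)\le o(1)$, whereas
\begin{align*}
    \inf_{S\text{ of size }r}\ \sup_f\ \Exc(S,f)\ \longrightarrow\ \Ecal_k .
\end{align*}
\end{theorem}

\begin{remark}\label{rem:ridge}
With a small ridge penalty the lower bound also holds for exact minimizers. Write $\|u\|_2^2=\frac1{2m}\sum_iu_i^2$. If $S(X)$ is closed and $\|u\|_2\le\log d$ on it, the bound applies to the unique minimizer of $J(u)+\|u\|_2^2/\log d$ over $S(X)$.
\end{remark}

\begin{remark}[Over-parameterization]
A larger model class has fewer relaxations and a smaller optimal risk. Hence the lower bounds of Thms.~\ref{th:rad} and~\ref{th:risk} hold for every architecture whose convex hull contains \eqref{eq:model}, however its width and depth grow with $d$.
\end{remark}

As an example, take two-layer ReLU networks with outer weights in the unit $\ell^1$ ball, inner weights in the unit Euclidean ball and biases in $[-1,1]$. At every width the convex hull is that of one neuron, and the usual contraction bound gives $\Rad(K_X)=O(\sqrt{d/m})$ with high probability. In the regime \eqref{eq:regime}, a set of size at most $\exp(d^\delta)$ with $K_X\subseteq S\subseteq\Lambda K_X$ must therefore have $\Lambda\ge c\sqrt{m/d}$. John's theorem already gives an ellipsoid with $\Lambda=\sqrt m$.

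We now state the result behind the lower bounds. For binary labels, an empirical loss is an affine function of $y$. A training program is therefore described by a set $\Lcal$ of affine functions on $\R^m$, identified with their coefficient vectors, and its optimal value is $\val(y)=\inf_{\ell\in\Lcal}\ell(y)$. Given a \emph{teacher} $\psi:\R^s\to[-1,1]$, draw a uniformly random frame $V$, and then independent labels $y_i\in\{\pm1\}$ with means $\psi(V^Tx_i)$. Let $\nu_X$ be the law of $y$ given $X$.

\begin{theorem}[Comparison with noise]\label{th:compare}
Let $k\ge1$, and let $\psi$ be orthogonal in $L^2(\gamma_s)$ to all polynomials of degree at most $k$. For all integers $d\ge s$, $m,r\ge1$ and $D\ge4$ there is a function $\Delta(X)\ge0$ with
\begin{align*}
    \E\Delta(X)\le C\,\frac{(\log rD)^{5/3}}{D^{2/3}}+C\sqrt m\,\Big(\frac{s^2(k+1)D}{d}\Big)^{(k+1)/4},
\end{align*}
where $C$ is absolute, such that the following holds. For every $X$ and every nonempty $\Lcal$ of size at most $r$ whose members are bounded in absolute value by $b$ on $\{\pm1\}^m$,
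\begin{align*}
    \big|\E_{y\sim\nu_X}\val(y)-\E_{y\text{ uniform}}\val(y)\big|\le b\,\Delta(X).
\end{align*}
\end{theorem}

\section{An optimal formulation}\label{sec:algo}

The upper bounds come from relaxing the ridge monomials $(v\cdot x)^l$, where $|v|=1$ and $0\le l\le k$. Write $l=2a+e$ with $e\in\{0,1\}$. Let $\Phi(x)$ be the vector of orthonormal Hermite polynomials on $\R^d$ of degree at most $a$, and set $\Pi_i=\Phi(x_i)\Phi(x_i)^T$. For a symmetric matrix $Z$ define the $m\times m$ matrix
\begin{align*}
    Q(Z)_{ij}=\tfrac12(x_i\cdot x_j)^e\,\tr\big[Z(\Pi_i\otimes\Pi_j+\Pi_j\otimes\Pi_i)\big].
\end{align*}
With $c_a=\int t^{2a}d\gamma_1(t)$, let $S_l$ be the set of $u\in\R^m$ for which some $Z$ satisfies
\begin{align}\label{eq:sdp}
    Z\succeq0,\qquad \tr Z\le c_a^2,\qquad
    \begin{pmatrix}1&u^T\\u&Q(Z)\end{pmatrix}\succeq0,\qquad
    \tr Q(Z)\le\frac{m^2}{\log d}.
\end{align}
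For each $g\in\Gcal$ fix a best $L^1(\gamma_s)$ approximant $p_g$ of degree at most $k$.

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:model} and \eqref{eq:regime}. For a constant $C_0$ depending only on $\Gcal$ and $k$, the set $S_*=C_0(S_0+\dots+S_k)$ has size $o(m^2)$ and satisfies $\Rad(S_*)\to0$ in probability. With probability tending to one, it contains $(p_g(V^Tx_i))_{i\le m}$ for all $g$ and $V$.
\end{proposition}

The limit in Thm.~\ref{th:rad} is attained by the sum of $S_*$ and a $\|\cdot\|_1$ ball of radius at most $\Ecal_k+o(1)$. The limit in Thm.~\ref{th:risk} is attained by building $S_*$ on all $2m$ inputs and intersecting it with a $\|\cdot\|_1$ ball of constant radius.

\section{Conclusion}

For fixed Lipschitz architectures and polynomially many Gaussian inputs, we determined how much is lost when the distribution-space problem is replaced by a label-independent semidefinite program. In the regime \eqref{eq:regime}, the loss is a polynomial approximation error, and it is asymptotically the same for all sizes from $m^2$ to $\exp(d^\delta)$. We do not know the optimal $\delta$, or the limit when $2\alpha$ is an integer.

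Some restriction on the use of labels is necessary, since otherwise the feasible set could consist of the optimum alone. Ours admits the fixed-basis method of \cite{CLS}, with any basis obtained from unlabeled data or other tasks. It does not cover bases refitted to the training labels, which their experiments use.

\appendix
\section{Proof of results}\label{sec:proof}

For a function $h=\sum_I\hat h(I)\prod_{i\in I}y_i$ on $\{\pm1\}^m$ and $z\in\mathbb C$, let $T_z$ multiply $\hat h(I)$ by $z^{|I|}$. For $z\in[0,1]$ this is an averaging operator. Expectations and $L^p$ norms on the cube refer to the uniform measure unless another law is indicated. Operators act on matrix-valued functions entrywise, and $L^p$ norms of such functions use the Frobenius norm $\|\cdot\|_F$. A law on the cube is \emph{$D$-wise uniform} if it gives every polynomial of degree at most $D$ its uniform expectation. We write
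\[
    \eta=\eta(r,D)=(\log rD)^{5/3}D^{-2/3}.
\]

\subsection{Positive low-degree approximation}

The first lemma combines a case of Weissler's inequality \cite{Wei} with a conformal map, as in \cite{MN,EI}.

\begin{lemma}\label{lem:L4}
Let $0<t<1$, $\rho=(1-t)/(1+t)$ and $N\in\mathbb N$. There is a linear operator $L$, taking real functions on the cube to real polynomials of degree at most $N$, such that
\[
    \|T_\rho h-Lh\|_{L^4}\le t^{-3/2}\exp(-2Nt^{3/2})\,\|h\|_{L^4}.
\]
\end{lemma}
\begin{proof}
For $a,b\in\mathbb C$ we have
\[
    \E|a+by_1|^4=|a|^4+|b|^4+4|ab|^2+2\operatorname{Re}\big((\bar ab)^2\big).
\]
If $|1-z^2|\le2(1-|z|^2)$, replacing $b$ by $zb$ does not increase this expression. Applying this in one coordinate at a time shows that $T_z$ is a contraction on complex $L^4$ for such $z$.

The involution $\mathcal C(z)=(1-z)/(1+z)$ exchanges the unit disc and the right half-plane, and $\cos\arg\mathcal C(z)=(1-|z|^2)/|1-z^2|$. So the condition on $z$ holds whenever $|\arg\mathcal C(z)|\le\pi/3$. In particular it holds on the range of $\omega(\zeta)=\mathcal C(\mathcal C(\zeta)^{2/3})$, $|\zeta|<1$.

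Expand $T_{\omega(\zeta)}h=\sum_{n\ge0}\zeta^nh_n$. Since $\omega(0)=0$ and $\omega$ has real Taylor coefficients, $h_n$ is real and has degree at most $n$. Cauchy's estimate gives $\|h_n\|_{L^4}\le\|h\|_{L^4}$. The point $\zeta_0=\mathcal C(t^{3/2})$ satisfies $\omega(\zeta_0)=\rho$, $\zeta_0\le\exp(-2t^{3/2})$ and $1-\zeta_0\ge t^{3/2}$. Take $Lh=\sum_{n\le N}\zeta_0^nh_n$ and sum the geometric tail.
\end{proof}

Truncation does not preserve positivity. To retain it, we split the noise into many small steps and extract a square after each one.

\begin{lemma}\label{lem:psd}
For $r\ge1$ and $D\ge4$ there is $\theta\in[0,1]$ with $1-\theta\le C\eta$ and the following property. For every symmetric $r\times r$ matrix-valued function $A$ with $0\preceq A\preceq I$, there is a matrix polynomial $G$ of degree at most $D/2$, positive semidefinite on the cube, with $\|G-T_\theta A\|_{L^2}\le1/(rD)$.
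\end{lemma}
\begin{proof}
Let $N=\lfloor D/4\rfloor$ and $j=\lceil3\log rD\rceil$. If $j\ge N$, then $\eta$ is bounded below by an absolute constant, and we take $\theta=0$ and $G=\E A$. Otherwise use Lemma~\ref{lem:L4} with $t=(j/N)^{2/3}$, and let $\theta=\rho^j$. Then $1-\theta\le2jt\le C\eta$, and the error factor in that lemma is at most $\varepsilon:=D(rD)^{-6}$.

Define
\[
    R_0=A,\qquad P_i=T_\rho R_{i-1},\qquad R_i=4(P_i-P_i^2).
\]
By induction, $0\preceq P_i\preceq I$ and $0\preceq R_i\preceq I$. Iterating $T_\rho R_{i-1}=P_i^2+R_i/4$ gives
\[
    T_\theta A=\sum_{i=1}^j4^{1-i}\,T_{\rho^{j-i}}(P_i^2)+4^{-j}R_j .
\]
The matrices $\tilde P_i=LR_{i-1}$ are real symmetric of degree at most $N$. Hence
\[
    G=\sum_{i=1}^j4^{1-i}\,T_{\rho^{j-i}}(\tilde P_i^2)
\]
is positive semidefinite and has degree at most $2N$.

Each entry of $E_i=P_i-\tilde P_i$ has $L^4$ norm at most $\varepsilon$, so $\|E_i\|_{L^4}\le r\varepsilon\le1$. From $P_i^2-\tilde P_i^2=P_iE_i+E_iP_i-E_i^2$ we get $\|P_i^2-\tilde P_i^2\|_{L^2}\le3r\varepsilon$. Therefore $\|G-T_\theta A\|_{L^2}\le4r\varepsilon+4^{-j}\sqrt r\le1/(rD)$.
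\end{proof}

\subsection{Optimal values under bounded independence}

\begin{proposition}\label{prop:fool}
Let $\Lcal$ be a nonempty set of size at most $r$ whose members are bounded by $1$ in absolute value on the cube. If $\nu$ is $D$-wise uniform and $D\ge4$, then $|\E_\nu\val-\E\val|\le C\eta$.
\end{proposition}
\begin{proof}
(1) We first factor the slack and rescale it, following \cite{GPT,BDP}. Write $\Lcal=\{\pi(z):M(z)\succeq0\}$. Restrict $z$ to the affine hull of the feasible set, and remove the common kernel of the feasible matrices. Then some $M(z)$ is positive definite. By strong duality, each $y$ in the cube has a matrix $A(y)\succeq0$ with $\pi(z)(y)-\val(y)=\tr A(y)M(z)$ for all $z$.

Choose a feasible $z_y$ such that $\ell_y=\pi(z_y)$ satisfies $\ell_y(y)\le\val(y)+1/D$, and put $B(y)=M(z_y)$. Then
\begin{align}\label{eq:slack}
    \tr A(y)B(y')=\ell_{y'}(y)-\val(y)\in[0,2].
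\end{align}
Compress both families to the range of $\sum_yB(y)$. Let $B_*$ maximize the determinant over the convex hull of the $B(y)$. Replace $B$ by $B_*^{-1/2}BB_*^{-1/2}$ and $A$ by $B_*^{1/2}AB_*^{1/2}$, which preserves \eqref{eq:slack}. First-order optimality now gives $\tr B(y)\le r$. The identity is a convex combination of the $B(y')$, so $\tr A(y)\le2$. Pad with zeros to order $r$. (If all $B(y)$ vanish, take $A=0$.)

(2) Let $H$ denote $T_\theta$ followed by orthogonal projection onto degrees at most $D/2$. Lemma~\ref{lem:psd}, applied to $A/2$, gives $G\succeq0$ of degree at most $D/2$ with $\|G-HA\|_{L^2}\le2/(rD)$. The polynomial $\|G-HA\|_F^2$ has degree at most $D$, so the same bound holds in $L^2(\nu)$. Since $\tr G(y)B(y)\ge0$ and $\|B(y)\|_F\le r$, we obtain the first of the inequalities
\begin{align}\label{eq:two}
    \E_\nu\tr\big[(HA)(y)B(y)\big]\ge-\frac2D,\qquad
    \E_\nu\tr\big[A(y)(HB)(y)\big]\ge-\frac2D .
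\end{align}
The second follows in the same way by applying the lemma to $B/r$.

(3) Every $\ell\in\Lcal$ satisfies $|\ell(\theta y)-\ell(y)|=(1-\theta)|\ell(y)-\ell(-y)|/2\le1-\theta$. Applying $H$ to \eqref{eq:slack} in the variable $y$ and then setting $y'=y$ gives
\[
    \tr\big[(HA)(y)B(y)\big]=\ell_y(\theta y)-(H\val)(y).
\]
As $\E_\nu H\val=\E\val$, the first inequality in \eqref{eq:two} yields $\E\val\le\E_\nu\val+(1-\theta)+3/D$.

(4) Write $\ell_{y'}(y)=c_0(y')+\sum_ic_i(y')y_i$. Applying $H$ to \eqref{eq:slack} in the variable $y'$ gives
\[
    \tr\big[A(y)(HB)(y)\big]=\Big((Hc_0)(y)+\sum_iy_i(Hc_i)(y)\Big)-\val(y).
\]
The term in parentheses has degree at most $D/2+1\le D$. Its mean under $\nu$ is therefore $\hat c_0(\emptyset)+\theta\sum_i\hat c_i(\{i\})=\E\,\ell_y(\theta y)$. The second inequality in \eqref{eq:two} yields $\E_\nu\val\le\E\val+(1-\theta)+3/D$. Since $1/D\le\eta$, the proof is complete.
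\end{proof}

\subsection{Labels generated by a teacher}

\begin{proof}[Proof of Thm.~\ref{th:compare}]
We show that $\nu_X$ is close in total variation to a $D$-wise uniform law. The correction step is a weighted form of the duality argument in \cite{OZ}. Put
\[
    \hat\nu(I)=\E_{\nu_X}\prod_{i\in I}y_i=\E_V\prod_{i\in I}\psi(V^Tx_i),\qquad
    \chi^2=\sum_{1\le|I|\le D}D^{|I|}\hat\nu(I)^2 .
\]

(1) Let $q=k+1\ge2$, and let $V'$ be an independent copy of $V$. Then $\E_X\hat\nu(I)^2=\E\kappa^{|I|}$, where $\kappa=\E_x\psi(V^Tx)\psi(V'^Tx)$. Let $\psi_l$ be the Hermite coefficient tensors of $\psi$, normalized so that $\sum_l|\psi_l|^2=\int\psi^2d\gamma_s\le1$. We have
\[
    \kappa=\sum_{l\ge q}\big\langle\psi_l,(V^TV')^{\otimes l}\psi_l\big\rangle,
    \qquad\text{so}\qquad|\kappa|\le\|V^TV'\|_{\rm op}^q\le\|V^TV'\|_F^q .
\]
Each entry of $V^TV'$ is distributed as a coordinate of a random unit vector, whose $L^p$ norm is at most $\sqrt{p/d}$ for $p\ge2$. Minkowski's inequality gives $\E|\kappa|^t\le(s^2qt/d)^{qt/2}$. Consequently
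\[
    \E_X\chi^2\le\sum_{t=1}^D\Big[\frac{\mathrm emD}{t}\Big(\frac{s^2qt}{d}\Big)^{q/2}\Big]^t\le\sum_{t\ge1}\xi^t,
    \qquad \xi=\mathrm em\Big(\frac{s^2qD}{d}\Big)^{q/2}.
\]
Treating the cases $\xi\le1/2$ and $\xi>1/2$ separately, we get $\E\min(1,\chi)\le\sqrt{2\xi}$.

(2) Let $h$ have degree at most $D$. We use two standard inequalities \cite[Ch.~9]{OD}: hypercontractivity, $\|T_{1/\sqrt D}h\|_{L^2}\le\|h\|_{L^{1+1/D}}$, and $\|h\|_{L^2}\le\mathrm e^D\|h\|_{L^1}$. The latter and H\"older's inequality give $\|h\|_{L^{1+1/D}}\le\mathrm e^2\|h\|_{L^1}$. By Cauchy--Schwarz,
\[
    |\E_{\nu_X}h-\E h|\le\chi\,\|T_{1/\sqrt D}h\|_{L^2}\le\varepsilon\|h\|_{L^1},\qquad\varepsilon=\mathrm e^2\chi .
\]
By Hahn--Banach there is $\varphi$ with $|\varphi|\le\varepsilon$ and $\E_{\nu_X}h-\E h=\E\varphi h$ for all such $h$. If $\nu_0$ denotes the uniform law, then
\[
    \nu=\frac{\nu_X+(\varepsilon-\varphi)\nu_0}{1+\varepsilon}
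\]
is a $D$-wise uniform probability measure within total variation distance $\varepsilon$ of $\nu_X$. Apply Prop.~\ref{prop:fool} to $\Lcal/b$ and take $\Delta=C\eta+2\min(1,\varepsilon)$.
\end{proof}

We will use the following consequence. Suppose that $m=d^{\alpha+o(1)}$, that $k$ is \emph{any} fixed integer with $k+1>2\alpha>2$, and that $0<\delta<\frac25(1-\frac{2\alpha}{k+1})$. Choose $D=\lceil d^\beta\rceil$ with $5\delta/2<\beta<1-\frac{2\alpha}{k+1}$. Then, for some $c>0$ and all large $d$,
\begin{align}\label{eq:small}
    \E\Delta(X)\le d^{-c}\qquad\text{for sizes up to }\exp(d^\delta)+O(m).
\end{align}
The lower bounds below use only these assumptions on $m$, $k$ and $\delta$.

\subsection{The polynomial relaxation}

Chevet's inequality and Gaussian concentration \cite{Ver} give, for fixed $p\ge2$,
\begin{align}\label{eq:chevet}
    \E\sup_{|v|=1}\sum_{i=1}^m|v\cdot x_i|^p\le C_p(m+d^{p/2}).
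\end{align}

\begin{lemma}\label{lem:lln}
Let $m=d^{\alpha+o(1)}$ with $\alpha>1$. Let $\mathcal F$ be a fixed family of functions on $\R^s$, equicontinuous on compact sets, with $|F(t)|\le C(1+|t|^l)$ for some $l<2\alpha$. Then, with independent uniform signs $y_i$, both
\[
    \sup_{F,V}\Big|\frac1m\sum_iF(V^Tx_i)-\int F\,d\gamma_s\Big|
    \quad\text{and}\quad
    \sup_{F,V}\Big|\frac1m\sum_iy_iF(V^Tx_i)\Big|
\]
tend to zero in expectation.
\end{lemma}
\begin{proof}
Fix $p$ with $\max(l,2)<p<2\alpha$, and let $\varepsilon>0$. By Arzel\`a--Ascoli there are finitely many compactly supported Lipschitz functions such that each $F$ is within $\varepsilon(1+|t|^p)$ of one of them. By \eqref{eq:chevet}, this replacement changes either expectation by $O(\varepsilon)$. For one bounded Lipschitz function, take a $1/d$-net of the frames in operator norm with at most $(3d)^{ds}$ elements. Hoeffding's inequality bounds the expected maximum over the net by $O(\sqrt{d\log d/m})$. Passing to all frames costs $O(\E|x_1|/d)$. Both terms tend to zero.
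\end{proof}

The coefficients of $p_g$ are bounded over $\Gcal$, because $\int|p_g|\,d\gamma_s\le2\int|g|\,d\gamma_s$. Under \eqref{eq:regime}, the lemma thus applies to the families $\{g\}$, $\{|p_g|\}$ and $\{|g-p_g|\}$.

\begin{proof}[Proof of Prop.~\ref{prop:upper}]
Each $S_l$ is compact, convex and symmetric. Its size is at most $(d+1)^{2a}+m+3=o(m^2)$, since $2a\le k<2\alpha$.

(1) The following hold with probability tending to one. All coordinates of the inputs are at most $\log d$ in absolute value, and hence $|\Phi(x_i)|^2\le d^{a+o(1)}$. For $i\ne j$ we have $|x_i\cdot x_j|\le\sqrt d\log d$. Also $\|\sum_i\Pi_i\|_{\rm op}\le3m$. This last bound is the matrix Chernoff inequality \cite{Tropp} for the matrices $\Pi_i\mathbf 1\{\|x_i\|_\infty\le\log d\}$, which have mean at most $I$ and norm at most $d^{a+o(1)}$ with $a<\alpha$. Finally, by \eqref{eq:chevet} and Markov's inequality (or trivially if $a=0$),
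\begin{align}\label{eq:trace}
    \sup_{|v|=1}\sum_i|x_i|^{2e}(v\cdot x_i)^{4a}\le d^{e+o(1)}(m+d^{2a})\le\frac{m^2}{\log d},
\end{align}
where we used $\alpha>1$ and $l<2\alpha$.

(2) For a unit vector $v$ write $(v\cdot x)^a=h\cdot\Phi(x)$, so that $|h|^2=c_a$. With $Z=(h\otimes h)(h\otimes h)^T$ we have
\[
    Q(Z)_{ij}=(x_i\cdot x_j)^e(v\cdot x_i)^{2a}(v\cdot x_j)^{2a}.
\]
For $u_i=(v\cdot x_i)^l$, it follows from $I\succeq vv^T$ that $Q(Z)\succeq uu^T$. Together with \eqref{eq:trace}, this shows $u\in S_l$. Polynomials of degree at most $k$ on $\R^s$ are spanned by finitely many ridge monomials, and the coefficients of $p_g$ are bounded. So a constant $C_0$ gives the claimed containment.

(3) For $u\in S_l$ and $y\in\{\pm1\}^m$, the constraints \eqref{eq:sdp} imply
\[
    (y\cdot u)^2\le y^TQ(Z)y\le\frac{m^2}{\log d}+c_a^2\|\Xi(y)\|_{\rm op},
    \qquad\Xi(y)=\sum_{i\ne j}y_iy_j(x_i\cdot x_j)^e\,\Pi_i\otimes\Pi_j .
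\]
Decoupling \cite{Ver} bounds $\E_y\|\Xi\|_{\rm op}$ by $4\,\E\|\sum_iy_i\Pi_i\otimes M_i\|_{\rm op}$, where $M_i=\sum_{j\ne i}y'_j(x_i\cdot x_j)^e\Pi_j$ and $y'$ is an independent copy of $y$. For symmetric matrices $C_i$ of order $n$, the matrix Khintchine inequality \cite{Tropp} states that
\[
    \E\Big\|\sum_iy_iC_i\Big\|_{\rm op}\le\Big(2\log(2n)\,\Big\|\sum_iC_i^2\Big\|_{\rm op}\Big)^{1/2}.
\]
Apply it first in $y$, using $\sum_i\Pi_i^2\otimes M_i^2\preceq\max_i\|M_i\|_{\rm op}^2\sum_i\Pi_i^2\otimes I$. Then apply it in $y'$ to the block-diagonal matrix $\bigoplus_iM_i$. On the event of step (1) we obtain
\[
    \E_y\|\Xi\|_{\rm op}\le C\log d\cdot\max_{i\ne j}|x_i\cdot x_j|^e\cdot\Big\|\sum_i\Pi_i^2\Big\|_{\rm op}
    \le m\,d^{l/2+o(1)}=o(m^2).
\]
Hence $\Rad(S_l)\to0$, and $\Rad(S_*)=C_0\sum_l\Rad(S_l)\to0$, in probability.
\end{proof}

\subsection{Complexity and accuracy}

Fix $g\in\Gcal$. By $L^1$--$L^\infty$ duality there is a teacher $\psi$ with $|\psi|\le1$, orthogonal to the polynomials of degree at most $k$, such that
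\begin{align}\label{eq:dual}
    \int g\psi\,d\gamma_s=\min_{\deg p\le k}\int|g-p|\,d\gamma_s .
\end{align}
The supremum of this quantity over $g$ is $\Ecal_k$.

\begin{proof}[Proof of Thm.~\ref{th:rad}]
Lemma~\ref{lem:lln} gives $\Rad(K_X)\to0$. For the upper bound, fix $\varepsilon>0$. By Lemma~\ref{lem:lln} and Prop.~\ref{prop:upper}, the closed convex set $S_*+\{\|u\|_1\le\Ecal_k+\varepsilon\}$ contains $K_X$ with probability tending to one. Its size is at most $m^2$ for large $d$, and its Rademacher complexity is $\Rad(S_*)+\Ecal_k+\varepsilon$.

For the lower bound, Lemma~\ref{lem:lln} applied to $\{|g|\}$ gives a constant $b$ such that $K_X\subset\{\|u\|_1\le b\}$ with probability tending to one. On this event let $S\supseteq K_X$ have size at most $r$, and put $S'=S\cap\{\|u\|_1\le b\}$. Apply Thm.~\ref{th:compare} with the teacher \eqref{eq:dual} to the functions $y\mapsto-y\cdot u/m$, $u\in S'$. Since $S'$ contains $(g(V^Tx_i))_i$ for the frame $V$ that generated the labels,
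\[
    \Rad(S)\ge\Rad(S')\ge\E_{\nu_X}\sup_{u\in S'}\frac{y\cdot u}m-b\Delta(X)
    \ge\frac1m\sum_i\E_V(g\psi)(V^Tx_i)-b\Delta(X).
\]
The right side does not depend on $S$. The summands are independent, with mean $\int g\psi\,d\gamma_s$ and bounded variance. By \eqref{eq:small}, the right side tends in probability to $\int g\psi\,d\gamma_s$, which can be made arbitrarily close to $\Ecal_k$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:acc}]
Choose $k$ so large that $\delta<\frac25(1-\frac{2\alpha}{k+1})$. Under \eqref{eq:regime}, keep the given $k$. The lower bound just proved applies, $\Ecal_k>0$, and $\Rad(K_X)\to0$ by Lemma~\ref{lem:lln}. Let $B$ be the unit $\|\cdot\|_1$ ball. If the two optimal values differ by less than $c$ for every $z$, then $K_X\subseteq S+cB$ and $S\subseteq K_X+cB$. Thus
\[
    \Ecal_k-o(1)\le\Rad(S+cB)\le\Rad(K_X)+2c,
\]
which is impossible for $c<\Ecal_k/2$. If $S\subseteq K_X$ or $S\supseteq K_X$, one of the two enlargements is unnecessary, and $2c$ becomes $c$.
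\end{proof}

\subsection{Learning}

Here the preceding results are applied to all $2m=d^{\alpha+o(1)}$ inputs.

\begin{proof}[Proof of Thm.~\ref{th:risk}]
(1) For the upper bound take $S=S_*\cap\{\|u\|_1\le C_1\}$, where $C_1=1+\sup_g\int|p_g|\,d\gamma_s$. This set contains $0$ and, for large $d$, is a formulation of size $m^2$. Permuting the inputs permutes its coordinates. We may therefore symmetrize by randomly swapping the examples $i$ and $m+i$. The contraction principle then gives, for every $f$,
\[
    \E\sup_{u\in S}\big(J'(u)-J(u)\big)\le4\,\E\Rad(S).
\]
The right side tends to zero by Prop.~\ref{prop:upper} and bounded convergence.

The hinge risk is affine on functions with values in $[-1,1]$. Its infimum over the convex hull thus equals its infimum over $\Ucal_W$. Fix $u_w=g(V^T\cdot)$ and let $p=p_g(V^T\cdot)$. By Lemma~\ref{lem:lln} and Prop.~\ref{prop:upper}, $S$ contains $(p(x_i))_i$ outside an event whose probability tends to zero uniformly in $w$. When it does, every approximate minimizer $u$ satisfies
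\[
    J'(u)\le J(p)+\frac1{\log d}+\sup_S(J'-J).
\]
On the exceptional event, $J'\le1+2C_1$. Since $\E J(p)\le\mathcal R_f(u_w)+\Ecal_k$, we obtain $\sup_f\Exc(S,f)\le\Ecal_k+o(1)$. The same argument, with $K_X$ in place of $S$ and $u_w$ in place of $p$, gives $\sup_f\Exc(K_X,f)\le o(1)$.

(2) For the lower bound let $S=S(X)$ be any formulation of size $r$. Put $b=\log d$, $\tau=1/\log d$ and $\lambda=\tau/(8b)$. The test correlation $\Gamma(u)=\frac1m\sum_{i>m}y_iu_i$ satisfies $|\Gamma|\le2b$ on $S$. Consider the two tilted values
\[
    \val_\pm(y)=\inf_{u\in S}\big(J(u)\pm\lambda\Gamma(u)\big).
\]
To put them in the form of Thm.~\ref{th:compare}, introduce variables $t_i^+\ge(1-u_i)_+$ and $t_i^-\ge(1+u_i)_+$ for $i\le m$, subject to $\frac1m\sum_i(t_i^++t_i^-)\le2+2b$. The smallest choice of these variables is always feasible. Hence $\val_\pm$ is the infimum of the affine functions
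\[
    y\mapsto\frac1m\sum_{i\le m}\Big(\frac{1+y_i}2\,t_i^++\frac{1-y_i}2\,t_i^-\Big)\pm\frac\lambda m\sum_{i>m}y_iu_i .
\]
For either sign, these form a set of size at most $r+4m+1$ and are bounded by $5b$. Under uniform labels $\E\val_+=\E\val_-$, by flipping the test labels. For the teacher \eqref{eq:dual} we conclude that
\begin{align}\label{eq:tilt}
    \E_{\nu_X}(\val_+-\val_-)\le10\,b\,\Delta(X).
\end{align}

(3) Let $u\in S$ attain $\val_+$ up to an error $\varepsilon\le\tau/2$. Then
\[
    J(u)\le\inf_SJ+4b\lambda+\varepsilon\le\inf_SJ+\tau,\qquad
    \val_-\le J(u)-\lambda\Gamma(u)\le\val_++\varepsilon-2\lambda\Gamma(u).
\]
Letting $\varepsilon\to0$ shows that the infimum of $\Gamma$ over the $\tau$-approximate minimizers is at most $(\val_+-\val_-)/(2\lambda)$. By \eqref{eq:tilt} and \eqref{eq:small}, its expectation is at most $40b^2\tau^{-1}\E\Delta=o(1)$, uniformly over formulations.

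Since $J'\ge1-\Gamma$, the expected worst test loss is at least $1-o(1)$ on average over $V$. It is therefore at least $1-o(1)$ for some fixed target $f=\psi(V^T\cdot)$. For this target, the network $g(V^T\cdot)$ has risk $1-\int g\psi\,d\gamma_s$. Taking the supremum over $g$ in \eqref{eq:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:ridge}]
Repeat steps (2) and (3) for the penalized objective, with $\tau=b^{-2}$. The penalty is represented by one more variable $t_0$ with $\|u\|_2^2\le t_0\le b^2$. This adds $2m+2$ to the size and $b$ to the bound on the affine functions, so the expected infimum of $\Gamma$ over approximate minimizers is still at most $o(1)$. By strong convexity, each $\tau$-approximate minimizer lies within $\sqrt{b\tau}=b^{-1/2}$ of the exact minimizer in $\|\cdot\|_2$. Their values of $\Gamma$ therefore differ by $o(1)$, and the rest of step (3) applies to the exact minimizer.
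\end{proof}

\end{document}
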